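# A Short Proof of Convergence for Non-Convex Blind Calibration

Claude

*Autonomous unpublished manuscript*

***Abstract*— Cambareri and Jacques showed that projected gradient descent recovers a signal and unknown sensor gains, at a linear rate, from repeated sub-Gaussian measurements. We give a short, self-contained proof of their theorem, with the same rate, step sizes and range of gains. The probabilistic part consists of one scalar inequality and one covering argument, and the rest is the Cauchy–Schwarz inequality. The proof also needs fewer measurements: for a signal of dimension $n$, with $m$ sensors and $p$ snapshots, $mp\gtrsim n+m\log m$ suffices. This order is optimal over the sub-Gaussian class.**

## 1 Introduction

In blind calibration a signal is observed through sensors whose gains are unknown, and both must be inferred from the same data. We consider the model of Cambareri and Jacques [1], where a non-zero $x\in\mathbb R^n$ and positive gains $d\in\mathbb R^m$ produce the snapshots

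$$y_l=\operatorname{diag}(d)A_lx,\qquad l=1,\dots,p. \tag{1}$$

The rows $a_{i,l}^\top$ of the matrices $A_l\in\mathbb R^{m\times n}$ are independent, isotropic and sub-Gaussian, *i.e.*, for some $K\ge1$,

$$\mathbb E\,a_{i,l}a_{i,l}^\top=I_n,\qquad \mathbb E\exp\big((a_{i,l}^\top w)^2/K^2\big)\le2\quad\text{whenever }\|w\|_2=1. \tag{2}$$

The entries of a row need not be independent. The constant $c>0$ and those implied by $\gtrsim$ depend only on $K$.

The main theorem of [1] states that projected gradient descent solves (1) exactly, up to scale. Its proof, sketched in [2], follows the scheme of Wirtinger flow [4]: an accurate initialisation and a regularity condition together give a contraction. The regularity condition is checked term by term, using Bernstein's inequality and two covariance inequalities that hold uniformly over weight vectors. The journal version [3] lowers the sample complexity to order $(n+m)\log^2(m(p+n))$. It uses a matrix Bernstein inequality and assumes i.i.d. entries, with a restriction on $x$ in the Bernoulli case. Comparable rates are known for other algorithms with Gaussian sensing vectors [5–7].

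We keep the outer scheme of [1, 2, 4] and replace the estimates inside it. No uniform control of weighted covariances is needed, and the whole regularity condition follows from a near-isometry on one fixed subspace. This subspace is a tangent space to the rank-one matrices. Isometries on such spaces are familiar from blind deconvolution [5, 6], as is splitting a residual into a tangent part and a remainder [6], and they are usually proved by matrix concentration. We obtain the isometry and the initialisation together from a *self-normalised* scalar bound. That bound adapts the method of [8–10], in which a quadratic term is subtracted inside the exponential moment, to one factor of a product. The covering argument is the standard one [11].

## 2 The Non-Convex Problem

The data do not change when $(x,d)$ is replaced by $(x/\alpha,\alpha d)$, so we assume $\mathbf 1^\top d=m$, where $\mathbf 1\in\mathbb R^m$ is the all-ones vector. Thus our $(x,d)$ is the pair $(x^\star,d^\star)$ of [1]. As there, $d$ lies in the closed convex set

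$$\mathcal C_\rho:=\{\gamma\in\mathbb R^m:\mathbf 1^\top\gamma=m,\ \|\gamma-\mathbf 1\|_\infty\le\rho\},$$

and the objective, distance and neighbourhood are

$$f(\xi,\gamma):=\frac1{2mp}\sum_{l=1}^p\|\operatorname{diag}(\gamma)A_l\xi-y_l\|_2^2,\qquad \Delta(\xi,\gamma):=\|\xi-x\|_2^2+\frac{\|x\|_2^2}{m}\|\gamma-d\|_2^2,$$

$$\mathcal D_{\kappa,\rho}:=\{(\xi,\gamma)\in\mathbb R^n\times\mathcal C_\rho:\Delta(\xi,\gamma)\le\kappa^2\|x\|_2^2\}.$$

**Algorithm 1** (Projected Gradient Descent with Fixed Steps [1]). Start from $\xi_0:=\frac1{mp}\sum_lA_l^\top y_l$ and $\gamma_0:=\mathbf 1$. With $P$ denoting Euclidean projection, iterate

$$\xi_{k+1}:=\xi_k-\mu\nabla_\xi f(\xi_k,\gamma_k),\qquad \gamma_{k+1}:=P_{\mathcal C_\rho}\Big(\gamma_k-\frac{\mu m}{\|x\|_2^2}P_{\mathbf 1^\perp}\nabla_\gamma f(\xi_k,\gamma_k)\Big).$$

Throughout, the parameters are those of [1], namely

$$\delta,\epsilon\in(0,1),\qquad 0\le\rho<\tfrac{1-2\delta}9,\qquad \kappa:=\sqrt{\epsilon^2+\rho^2},\qquad \eta:=2(1-9\rho-2\delta).$$

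We also put $\sigma:=\min\{\delta,\epsilon\}$ and $\Lambda:=32m(1+\kappa)^2$.

For $W,Z\in\mathbb R^{n\times m}$ with columns $w_i,z_i$, define a positive semidefinite form and its expectation,

$$\langle W,Z\rangle_A:=\frac1{mp}\sum_{i,l}(a_{i,l}^\top w_i)(a_{i,l}^\top z_i),\qquad \langle W,Z\rangle:=\frac1m\sum_iw_i^\top z_i.$$

Let $|\cdot|_A$ and $|\cdot|$ be the associated seminorm and norm, so that $f(\xi,\gamma)=\frac12|\xi\gamma^\top-xd^\top|_A^2$. We will compare the two forms on the subspace

$$\mathcal T:=\{u\mathbf 1^\top+xv^\top:u\in\mathbb R^n,\ v\in\mathbf 1^\perp\},$$

which has dimension $n+m-1$. The two summands are orthogonal, hence

$$|u\mathbf 1^\top+xv^\top|^2=\|u\|_2^2+\frac{\|x\|_2^2}m\|v\|_2^2. \tag{3}$$

For $u=\xi-x$ and $v=\gamma-d$, this is exactly $\Delta(\xi,\gamma)$.

## 3 Recovery Guarantees

A unit element of $\mathcal T$ can have almost all its mass in one column. We therefore need a tail bound that does not depend on how the mass is spread. The following lemma is the only concentration inequality we use.

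**Lemma 1** (Self-Normalised Products). *Let $a_1,\dots,a_N$ be independent and satisfy (2). Fix $w,z_1,\dots,z_N\in\mathbb R^n$ with $\|w\|_2^2=\frac1N\sum_j\|z_j\|_2^2=1$, and set*

$$S:=\frac1N\sum_j\big[(a_j^\top w)(a_j^\top z_j)-w^\top z_j\big],\qquad Q:=\frac1N\sum_j(a_j^\top z_j)^2.$$

*Then $\mathbb P[S>\theta(1+Q)]\le e^{-\theta^2N/(8K^4)}$ for every $\theta>0$.*

*Proof.* For real $X$, let $\varphi(y):=e^{Xy-K^2y^2}$. Writing $s:=(X-2K^2y)^2/(4K^2)$ and using $se^{-s}\le\frac12$, we have

$$\varphi''(y)=K^2(4s-2)e^{-s}e^{X^2/(4K^2)}\le2K^2e^{X^2/(4K^2)}.$$

Taylor's formula at $0$ thus gives, for all real $X,Y$,

$$e^{XY-K^2Y^2}\le1+XY+K^2Y^2e^{X^2/(4K^2)}.$$

Take $X=a_j^\top w$ and $Y=\lambda a_j^\top z_j$ with $\lambda:=\theta/(4K^4)$. By (2) we have $\mathbb Ee^{X^2/(2K^2)}\le2$ and, since $e^r\ge1+r^2/2$ for $r\ge0$, also $\mathbb EY^4\le2K^4\lambda^4\|z_j\|_2^4$. Isotropy and Cauchy–Schwarz then yield

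$$\mathbb Ee^{XY-K^2Y^2}\le1+\lambda w^\top z_j+2K^4\lambda^2\|z_j\|_2^2\le\exp\big(\lambda w^\top z_j+2K^4\lambda^2\|z_j\|_2^2\big).$$

Multiplying over $j$, we get $\mathbb E\exp\big(N[\lambda S-K^2\lambda^2Q-2K^4\lambda^2]\big)\le1$. Since $K^2\lambda\le\theta$, on the event $S>\theta(1+Q)$ the bracket exceeds $\lambda\theta-2K^4\lambda^2=\theta^2/(8K^4)$. Markov's inequality concludes. ∎

The threshold in Lemma 1 contains the random term $Q$. In our application $Q$ is controlled by the very deviation we are estimating, so it can be absorbed.

**Proposition 1** (Near-Isometry and Initialisation). *Let $\|x\|_2=1$ and $mp\gtrsim\sigma^{-2}(n+m)$. With probability at least $1-2me^{-c\delta^2p}-e^{-c\sigma^2mp}$, we have $\|\xi_0-x\|_2\le\epsilon$ and*

$$(1-\delta)|Z|^2\le|Z|_A^2\le(1+\delta)|Z|^2\qquad\text{for all }Z\in\mathcal T. \tag{4}$$

*Proof.* Let $B(W,Z):=\langle W,Z\rangle_A-\langle W,Z\rangle$ and

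$$H:=\max_Z|B(Z,Z)|,\qquad M:=\max_{w,Z}B(w\mathbf 1^\top,Z),$$

where $w$ and $Z$ range over the unit spheres of $\mathbb R^n$ and $(\mathcal T,|\cdot|)$. By bilinearity, $|B(w\mathbf 1^\top,Z)|\le M\|w\|_2|Z|$ for all $w\in\mathbb R^n$ and $Z\in\mathcal T$.

*Bounding $H$ by $M$.* Put $s_i:=\frac1p\sum_l(a_{i,l}^\top x)^2$. Apply Lemma 1 to each sensor, with $N=p$, $w=\pm x$, $z_j=x$ and $\theta=\delta/5$. Except with probability $2me^{-c\delta^2p}$, every $i$ satisfies

$$|s_i-1|\le\tfrac\delta5(1+s_i)\le\tfrac{2\delta}5+\tfrac15|s_i-1|,$$

and so $|s_i-1|\le\delta/2$. For a unit $Z=u\mathbf 1^\top+xv^\top$ in $\mathcal T$,

$$B(Z,Z)=B(u\mathbf 1^\top,\,u\mathbf 1^\top+2xv^\top)+\frac1m\sum_iv_i^2(s_i-1).$$

By (3), $\|u\|_2\le1$, $|u\mathbf 1^\top+2xv^\top|\le2$ and $\|v\|_2^2\le m$. Therefore

$$H\le2M+\delta/2. \tag{5}$$

*Bounding $M$ by $H$.* The unit sphere of a $q$-dimensional Euclidean space has a $\frac14$-net of at most $9^q$ points: take a maximal $\frac14$-separated set and compare the volumes of balls of radii $\frac18$ and $\frac98$. Fix such nets of our two spheres. Apply Lemma 1 to each pair $(w',Z')$ of net points, with $N=mp$ and $\theta=\sigma/24$, pairing $a_{i,l}$ with the $i$-th column of $Z'$. Except with probability

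$$9^{2n+m}e^{-\theta^2mp/(8K^4)}\le e^{-c\sigma^2mp},$$

all pairs satisfy $B(w'\mathbf 1^\top,Z')\le\theta(1+|Z'|_A^2)\le\theta(2+H)$. Moving a pair that attains $M$ to the nearest net points, one argument at a time, changes $B$ by at most $M/4+M/4$. Therefore

$$M\le\tfrac\sigma{12}(2+H). \tag{6}$$

Inserting (5) in (6) gives $M\le\frac{5\sigma}{24}+\frac M6$, so $M\le\sigma/4$. Then (5) gives $H\le\delta$, which is (4).

Finally, $xd^\top=x\mathbf 1^\top+x(d-\mathbf 1)^\top$ lies in $\mathcal T$ and has norm at most $2$. So, for every unit $w$,

$$w^\top(\xi_0-x)=B(w\mathbf 1^\top,xd^\top)\le2M\le\epsilon.\qquad∎$$

The rest of the argument is deterministic.

**Proposition 2** (Regularity from Near-Isometry). *Let $\|x\|_2=1$ and assume (4). At every $(\xi,\gamma)\in\mathcal D_{\kappa,\rho}$, with $u:=\xi-x$, $v:=\gamma-d$ and $\Delta:=\Delta(\xi,\gamma)$,*

$$u^\top\nabla_\xi f+v^\top\nabla_\gamma f\ge\tfrac\eta2\Delta,\qquad \|\nabla_\xi f\|_2^2+m\|\nabla_\gamma f\|_2^2\le\Lambda\Delta.$$

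*Proof.* Let $h\in\mathbb R^n$ and $g\in\mathbb R^m$. Bounding each $g_i^2$ by $\|g\|_\infty^2$, and applying (4) to $h\mathbf 1^\top\in\mathcal T$, gives

$$|hg^\top|_A\le\|g\|_\infty|h\mathbf 1^\top|_A\le\sqrt{1+\delta}\,\|h\|_2\|g\|_\infty. \tag{7}$$

Moreover, $f=\frac12|R|_A^2$ with $R:=\xi\gamma^\top-xd^\top$, so

$$h^\top\nabla_\xi f+g^\top\nabla_\gamma f=\langle R,\,h\gamma^\top+\xi g^\top\rangle_A. \tag{8}$$

Let $Z:=u\mathbf 1^\top+xv^\top\in\mathcal T$, for which $\|u\|_2^2\le|Z|^2=\Delta$. When $(h,g)=(u,v)$, both arguments in (8) are small perturbations of $Z$:

$$R=Z+u(\gamma-\mathbf 1)^\top,\qquad u\gamma^\top+\xi v^\top=Z+u(\gamma-\mathbf 1+v)^\top,$$

where $\|\gamma-\mathbf 1\|_\infty\le\rho$ and $\|\gamma-\mathbf 1+v\|_\infty\le3\rho$. Expanding (8) and using Cauchy–Schwarz, (4) and (7), we find

$$u^\top\nabla_\xi f+v^\top\nabla_\gamma f\ge(1-\delta)\Delta-(1+\delta)(4\rho+3\rho^2)\Delta\ge(1-\delta-9\rho)\Delta\ge\tfrac\eta2\Delta,$$

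because $\delta<1$ and $\rho<\frac19$.

For the second claim, (4) and (7) give $|R|_A\le(1+\rho)\sqrt{(1+\delta)\Delta}$. Both $\|\gamma\|_\infty$ and $\|\xi\|_2$ are at most $1+\kappa$. Hence, when $\|h\|_2=\|g\|_2=1$, (7) bounds both $|h\gamma^\top|_A$ and $|\xi g^\top|_A$ by $\sqrt{1+\delta}\,(1+\kappa)$. By (8), each of $\|\nabla_\xi f\|_2$ and $\|\nabla_\gamma f\|_2$ is then at most

$$(1+\delta)(1+\rho)(1+\kappa)\sqrt\Delta\le4(1+\kappa)\sqrt\Delta.$$

The claim follows from $16(1+m)\le32m$. ∎

We conclude with the usual contraction step [2, 4].

**Theorem 1** (Linear Convergence to the Exact Solution). *Let $mp\gtrsim\sigma^{-2}(n+m)$. With probability at least $1-2me^{-c\delta^2p}-e^{-c\sigma^2mp}$, for all $\mu\in(0,\eta/\Lambda)$ and $k\ge0$, the iterates of Algorithm 1 satisfy $(\xi_k,\gamma_k)\in\mathcal D_{\kappa,\rho}$ and*

$$\Delta(\xi_k,\gamma_k)\le(1-\eta\mu+\Lambda\mu^2)^k(\epsilon^2+\rho^2)\|x\|_2^2.$$

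*In particular, $\Delta(\xi_k,\gamma_k)\to0$. The same statement holds with $\Lambda$ replaced by the constant $L^2/\tau$ of [1], where*

$$L:=4\sqrt2\,\big[1+\rho+(1+\kappa)\|x\|_2\big],\qquad\tau:=\min\{1,\|x\|_2^2/m\}.$$

*Proof.* Multiplying $x$ and $\xi$ by $\beta>0$ multiplies $\nabla_\xi f$ by $\beta$, and both $\nabla_\gamma f$ and $\Delta$ by $\beta^2$. The iterates for the signal $\beta x$ are therefore $(\beta\xi_k,\gamma_k)$, and for the first claim we may assume $\|x\|_2=1$.

On the event of Proposition 1, $\Delta(\xi_0,\gamma_0)\le\epsilon^2+\rho^2$, so $(\xi_0,\gamma_0)\in\mathcal D_{\kappa,\rho}$. Suppose that $(\xi_k,\gamma_k)\in\mathcal D_{\kappa,\rho}$, and put $u:=\xi_k-x$ and $v:=\gamma_k-d$. The projections $P_{\mathcal C_\rho}$ and $P_{\mathbf 1^\perp}$ are non-expansive and fix $d$ and $v$ respectively. Together with Proposition 2, this gives

$$\Delta(\xi_{k+1},\gamma_{k+1})\le\|u-\mu\nabla_\xi f\|_2^2+\tfrac1m\|v-\mu m\nabla_\gamma f\|_2^2\le(1-\eta\mu+\Lambda\mu^2)\,\Delta(\xi_k,\gamma_k).$$

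The factor is less than $1$, and it is at least $(1-\mu)^2\ge0$ since $\eta\le2$ and $\Lambda\ge1$. So the next iterate lies in $\mathcal D_{\kappa,\rho}$, and induction proves the first claim.

For arbitrary $x\neq0$, we have $L^2\ge32(1+\kappa)^2\|x\|_2^2$ and $1/\tau\ge m/\|x\|_2^2$, so $L^2/\tau\ge\Lambda$. Replacing $\Lambda$ by $L^2/\tau$ thus shrinks the range of $\mu$ and increases the factor, which stays below $1$ on that range. ∎

## 4 Sample Complexity

**Comparison with the Original Statement:** Theorem 1 contains [1, Theorem 1] in full. The conclusions coincide, so only the hypotheses and probabilities need comparing. The hypotheses in [1] include

$$mp\gtrsim\epsilon^{-2}(n+m)\log(n/\epsilon),\qquad r\gtrsim\delta^{-2}(n+m)\log(n/\delta),$$

with $r=\sqrt{mp}$, while the version in [2] has $r=\sqrt m\,p$. In both cases $r\le mp$, so $mp\gtrsim\sigma^{-2}(n+m)\log(n/\sigma)$. Since $\sigma\le\delta<\frac12$, the logarithm exceeds $\log2$, and our hypothesis holds. Our failure probability is at most

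$$2me^{-c\delta^2p}+e^{-c\delta^2r}+e^{-c\epsilon^2mp},$$

which is within the bound allowed there. The further condition $n\gtrsim t\log(mp)$ and the failure term $(mp)^{-t}$ are not needed.

**Optimality:** For fixed $\delta,\epsilon,K$ and $m\ge2$, Theorem 1 gives recovery with high probability once $mp\gtrsim n+m\log m$. Neither term can be removed. If $mp<n$, the matrices $A_l$ share a non-zero kernel vector, so the data do not determine $x$.

For the second term, take independent uniform $\pm1$ entries, $x=(1,1,0,\dots,0)^\top$, and pairwise distinct gains. Each sensor independently returns only zeros with probability $2^{-p}$. If $p\le\frac12\log_2m$, at least two sensors do so with probability tending to $1$ as $m\to\infty$. Exchanging their gains gives another element of $\mathcal C_\rho$ with the same data, so the data do not determine $d$.

## 5 Conclusion

The convergence theorem of Cambareri and Jacques follows from a near-isometry on a single subspace of dimension $n+m-1$ and a bound on the initial error. One self-normalised scalar inequality supplies both, without matrix concentration, truncation or weighted covariance estimates, and it does so at the optimal order $mp\gtrsim n+m\log m$. We have not treated the extensions to noise and subspace priors developed in [3].

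## References

[1] V. Cambareri and L. Jacques, "A non-convex approach to blind calibration for linear random sensing models," in *Proceedings of iTWIST'16*, 2016, arXiv:1609.04167.

[2] V. Cambareri and L. Jacques, "A non-convex blind calibration method for randomised sensing strategies," in *Proceedings of CoSeRa*, 2016, arXiv:1605.02615.

[3] V. Cambareri and L. Jacques, "Through the haze: a non-convex approach to blind gain calibration for linear random sensing models," *Information and Inference*, vol. 8, no. 2, pp. 205–271, 2019.

[4] E. Candès, X. Li, and M. Soltanolkotabi, "Phase retrieval via Wirtinger flow: Theory and algorithms," *IEEE Transactions on Information Theory*, vol. 61, no. 4, pp. 1985–2007, 2015.

[5] A. Ahmed, B. Recht, and J. Romberg, "Blind deconvolution using convex programming," *IEEE Transactions on Information Theory*, vol. 60, no. 3, pp. 1711–1732, 2014.

[6] X. Li, S. Ling, T. Strohmer, and K. Wei, "Rapid, robust, and reliable blind deconvolution via nonconvex optimization," arXiv:1606.04933, 2016.

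[7] S. Ling and T. Strohmer, "Self-calibration and bilinear inverse problems via linear least squares," arXiv:1611.04196, 2016.

[8] V. H. de la Peña, M. J. Klass, and T. L. Lai, "Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws," *Annals of Probability*, vol. 32, 2004, arXiv:math/0410102.

[9] B. Bercu and A. Touati, "Exponential inequalities for self-normalized martingales with applications," *Annals of Applied Probability*, vol. 18, no. 5, pp. 1848–1869, 2008.

[10] B. Delyon, "Exponential inequalities for sums of weakly dependent variables," *Electronic Journal of Probability*, vol. 14, pp. 752–779, 2009.

[11] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012, pp. 210–268.
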